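# Oracle inequalities without dimension restriction in functional linear models with circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction in the functional linear model when the regressor is a periodic, second order stationary curve whose Fourier scores satisfy marginal moment conditions only. We construct a data-driven estimator which satisfies an oracle inequality over all dimensions, as soon as the scores and the noise have a moment of order larger than two. The inequality has an explicit remainder, and a lower bound shows that this remainder is optimal, up to constants, for every moment profile. For sub-Gaussian scores, the oracle inequality of Brunel and Roche, known up to dimension $\sqrt{n/\ln^3 n}$, is thus attainable up to order $n/\ln^2 n$ and no further. For scores with $q$ moments we find the minimax rate over Sobolev ellipsoids, which is slower than the classical one when $q$ is close to two.

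**Keywords.** Functional linear model, oracle inequality, heavy-tailed design, singular Gram matrix, minimax rate.

MSC2020: 62G05 - 62R10 - 60B20

## 1 Introduction

In the functional linear model, a real response is linked to a random curve by

$$Y=\int_0^1\beta(t)X(t)\,dt+\varepsilon, \tag{1}$$

where the noise $\varepsilon$ is centred, independent of $X$, and has variance $\sigma^2>0$. The slope $\beta$ has to be estimated from $n$ independent copies $(X_i,Y_i)$. For circular data the covariance operator $\Gamma$ is diagonal in the Fourier basis, with unknown eigenvalues $\lambda_j$. The normalized Fourier coefficients of $X$, called scores, are then uncorrelated, but they may be strongly dependent.

Brunel and Roche (2015) proved that a penalized least squares estimator $\hat\beta$ satisfies, in the notation of Section 2,

$$\mathbf E\|\hat\beta-\beta\|_\Gamma^2\le C\Big[\min_{\substack{3\le D\le D_{\max}\\ D\text{ odd}}}\Big(\sum_{j>D}\theta_j^2+\frac{\sigma^2D}{n}\Big)+\frac{1+\|\beta\|_\Gamma^2+\mathbf E[\langle\beta,X\rangle^4]^{1/2}}{n}\Big]. \tag{2}$$

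They assume that each score is sub-Gaussian, that $\sigma^2$ is known, that the noise has a moment of order $p>6$, and that $\min_{j\le D_{\max}}\lambda_j\ge2/n^2$. The dimension $D_{\max}$ is at most of order $\sqrt{n/\ln^3n}$.

Related results restrict either the dimension or the dependence between the scores. Comte and Johannes (2010) treat circular data for weighted risks, and Comte and Johannes (2012) allow an unknown eigenbasis with dimensions up to $n^{1/4}$. Brunel *et al.* (2016) also allow an unknown eigenbasis, with independent sub-Gaussian scores and dimensions of order $\sqrt{n/\ln^3n}$. Recently Sphabmixay (2026), who studies discretized circular curves, reached dimension $n/\ln^2n$ by assuming that every linear combination of the scores is sub-Gaussian.

Conditions on all linear combinations also underlie Cai and Yuan (2012) and the finite-dimensional results of Oliveira (2016) and Mourtada (2022). They do not follow from marginal conditions, even for bounded scores. Without them, one usually requires a well conditioned Gram matrix. This leads to a sample size of order $D\ln D$ for bounded regressors (Cohen *et al.*, 2013), and of order $D^{q/(q-2)}\ln D$ under $q$ moments (Hansen, 2015). The distribution-free bounds of Mourtada *et al.* (2022) concern nonlinear predictors and responses with bounded conditional second moment.

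We determine what can be achieved in the circular model under marginal conditions alone. To a moment profile we associate a function $\ell$, of order $j^{q/(q-2)}$ under $q$ moments, $j\ln j$ for sub-Gaussian scores and $j$ for bounded scores. Theorem 1 gives an oracle inequality over all dimensions, in which the $j$-th coefficient leaves a remainder $\theta_j^2\exp(-cn/\ell(256j))$. It needs only $p>2$, and the estimator uses neither the profile nor $\sigma^2$. The exponential carries no dimension factor, so the bound remains informative when the Gram matrix is singular with probability tending to one.

Theorem 2 gives the matching lower bound. We deduce that $n/\ln^2n$ is the exact range of (2), and that the minimax rate under $q$ moments is

$$n^{-2\alpha/(2\alpha+1)}+n^{-2\alpha(1-2/q)},$$

where $\alpha$ is the sum of the regularities of the curve and of the slope.

Our estimator differs from that of Brunel and Roche. It corrects residuals on spaces of growing dimension, an idea taken from Wasilkowski and Woźniakowski (2007) and Krieg (2019). These authors draw a fresh sample at each level. We alternate between two subsamples, so that every level uses a fixed fraction of the data. The penalty combines the plug-in variance term suggested in Section 5.4 of Brunel and Roche (2015) with pairwise comparisons in the spirit of Goldenshluger and Lepski (2011). We keep the assumption of a known eigenbasis and do not optimize constants.

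Section 2 describes the framework and Section 3 the estimator. The risk bounds are in Section 4, and the technical lemmas are proved in Appendix A.

## 2 Theoretical framework

### 2.1 Covariance operator and scores

The curve $X$ is a centred, square integrable random element of $\mathbf L^2([0,1])$, periodic and second order stationary. The eigenfunctions of $\Gamma$ are therefore

$$\varphi_1\equiv1,\qquad\varphi_{2j}=\sqrt2\cos(2\pi j\,\cdot),\qquad\varphi_{2j+1}=\sqrt2\sin(2\pi j\,\cdot).$$

The eigenvalues are summable and satisfy $\lambda_{2j}=\lambda_{2j+1}$. We suppose them positive and write $\rho(\Gamma)=\max_j\lambda_j$. The scores $\xi_j=\langle X,\varphi_j\rangle/\sqrt{\lambda_j}$ are centred and orthonormal. Conversely, any centred orthonormal sequence $(\xi_j)$ defines such a curve through $X=\sum_j\sqrt{\lambda_j}\xi_j\varphi_j$.

We call $X$ *strictly stationary* if its law is invariant under all shifts modulo one. This is not assumed unless stated.

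### 2.2 Prediction risk

Let $\|f\|_\Gamma^2=\mathbf E\langle f,X\rangle^2=\sum_j\lambda_j\langle f,\varphi_j\rangle^2$, with scalar product $\langle\cdot,\cdot\rangle_\Gamma$. The prediction risk of an estimator $\hat\beta$ is $\mathbf E\|\hat\beta-\beta\|_\Gamma^2$. We put $\theta_j=\sqrt{\lambda_j}\langle\beta,\varphi_j\rangle$, so that

$$\langle\beta,X\rangle=\sum_j\theta_j\xi_j\qquad\text{and}\qquad\|\beta\|_\Gamma^2=\sum_j\theta_j^2.$$

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order.

## 3 Estimation procedure

### 3.1 Definition of a sequence of estimators

Let $n\ge8$, $N=\lfloor n/4\rfloor$, $K=\lfloor\log_2N\rfloor$ and $D_k=2^k-1$. Take four disjoint subsamples $I_1,\dots,I_4$ of size $N$ and set

$$\gamma_{(m)}(f)=\frac1N\sum_{i\in I_m}(Y_i-\langle f,X_i\rangle)^2,\qquad\|f\|_{(m)}^2=\frac1N\sum_{i\in I_m}\langle f,X_i\rangle^2.$$

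The first subsample provides median-of-means estimators of the eigenvalues (Nemirovsky and Yudin, 1983). Form $b=\lfloor\sqrt N\rfloor$ disjoint blocks of size $b$ in $I_1$, and let $\hat\lambda_j$ be a median of the block averages of $\langle X_i,\varphi_j\rangle^2$. Define

$$J=\{j\le D_K:\hat\lambda_j\ge n^{-2}\},\qquad S_k=\operatorname{span}\{\varphi_j:j\in J,\ j\le D_k\},\quad0\le k\le K.$$

We equip $S_K$ with the Euclidean norm $\|f\|_*^2=\sum_{j\in J}\hat\lambda_j\langle f,\varphi_j\rangle^2$.

Put $m(k)=2$ for even $k$ and $m(k)=3$ for odd $k$. Let $\Psi_k$ be the self-adjoint operator of $(S_k,\|\cdot\|_*)$ such that $\langle\Psi_kf,f\rangle_*=\|f\|_{(m(k))}^2$. Let $V_k$ be the sum of its eigenspaces with eigenvalue at least $1/8$. Starting from $\hat\beta_0=0$, define

$$\hat\beta_k=\operatorname*{arg\,min}_{f\in\hat\beta_{k-1}+V_k}\gamma_{(m(k))}(f),\qquad1\le k\le K. \tag{3}$$

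The minimizer is unique even if $\Psi_k$ is singular. Each step refits the well observed directions and keeps the previous estimate in the other ones.

### 3.2 Penalized estimator

Two candidates may be close on the sample and far apart for the prediction norm. We measure this by

$$\Delta_k=\max_{0\le l\le k}\Big(\|\hat\beta_k-\hat\beta_l\|_*^2-360\,\|\hat\beta_k-\hat\beta_l\|_{(4)}^2\Big)\ge0.$$

Let $\hat k$ be the smallest minimizer over $\{0,\dots,K\}$ of

$$\operatorname{crit}(k)=\gamma_{(4)}(\hat\beta_k)\Big(1+\frac{D_k}N\Big)+\Delta_k.$$

The final estimator is $\tilde\beta=\hat\beta_{\hat k}$.

## 4 Main results: risk bounds

### 4.1 Oracle inequality

A *moment profile* is a family $M=(M_q)_{q>2}$ with values in $[\sqrt2,\infty]$ such that $M_{q_0}<\infty$ for some $q_0$. Our assumption on the scores is the following.

$(\mathcal H_M)$: *For all $j\ge1$ and $q>2$, $\mathbf E|\xi_j|^q\le M_q^q$.*

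For $t\ge1$, define

$$\ell(t)=\inf_{q>2}\,(M_q^2\,t)^{q/(q-2)}.$$

This function is nondecreasing, and satisfies $\ell(t)\ge2t$ and $\ell(2t)\ge2\ell(t)$. It is of order $t^{q/(q-2)}$ when only $M_q$ is finite, and of order $t$ for a constant profile. Brunel and Roche assume

$(\mathcal H_{\rm Mom})$: *$\mathbf E\xi_j^{2r}\le\frac{r!}2\kappa_1\kappa_2^{r-2}$ for all $j$ and all integers $r\ge2$.*

In that case $M_{2r}^2$ can be taken of order $r$, and the choice $r=1+\lceil\ln(et)\rceil$ gives

$$\ell(t)\le C(\kappa_1,\kappa_2)\,t\ln(et). \tag{4}$$

**Theorem 1.** *Assume $(\mathcal H_M)$ and $\tau_p=\mathbf E|\varepsilon|^p<\infty$ for some $p>2$.*

*(i) Let $\bar\ell(j)=\ell(256j)$. For all $n\ge8$ and $\beta\in\mathbf L^2([0,1])$,*

$$\begin{aligned}\mathbf E\|\tilde\beta-\beta\|_\Gamma^2\le{}&C\Big[\inf_{D\ge1}\Big(\sum_{j>D}\theta_j^2+\frac{\sigma^2D}n\Big)+\sum_{j\ge1}\theta_j^2e^{-cn/\bar\ell(j)}+\sum_{j:\lambda_j<2/n^2}\theta_j^2\Big]\\&+C'(1+\rho(\Gamma))(\sigma^2+\|\beta\|_\Gamma^2)\,e^{-c\sqrt n}.\end{aligned} \tag{5}$$

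*Here $c>0$ is numerical, $C$ depends only on $p$ and $\tau_p/\sigma^p$, and $C'$ only on $q_0$ and $M_{q_0}$.*

*(ii) If $X$ is strictly stationary, (5) also holds with $\bar\ell(j)=\kappa j\ln(ej)$, where $\kappa=64(128M_{q_0}^2)^{q_0/(q_0-2)}$.*

*Remark 1.* The last sum in (5) is at most $2\|\beta\|^2/n^2$. Under the eigenvalue condition of Brunel and Roche it is part of the bias of every model in (2). We do not claim that the weights in (ii) are optimal.

*Proof.* Let $G$ be the event that $\lambda_j/2\le\hat\lambda_j\le2\lambda_j$ for all $j\le D_K$. In Steps 1 to 3 we condition on $I_1$ and suppose that $G$ holds. The spaces $S_k$ are then fixed, and

$$\tfrac12\|f\|_\Gamma^2\le\|f\|_*^2\le2\|f\|_\Gamma^2,\qquad f\in S_K.$$

Let $\pi_k$ be the coordinate projection on $S_k$, which is orthogonal for both norms. Let $Q_k$ be the spectral projector of $\Psi_k$ for the eigenvalues smaller than $1/8$. Put

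$$L_k=\bar\ell(2^{k-1}),\qquad\delta_k=C_0\exp(-c_0N/L_k).$$

In both cases of the theorem, $L_k\ge2^k$ and $L_{k+1}\ge2L_k$. The next two lemmas hold for suitable numerical constants $C_0,c_0>0$ and all $1\le k\le K$. They are proved in Appendix A.

**Lemma 1.** *For every fixed $f\in S_k$, $\mathbf E\|Q_kf\|_*^2\le\delta_k\|f\|_*^2$.*

**Lemma 2.** *We have $\mathbf E[\Delta_k\mid I_2,I_3]\le34\sum_{l=0}^{k-1}\delta_{l+1}\|\hat\beta_k-\hat\beta_l\|_\Gamma^2$.*

Let $k_*$ be the largest $k$ such that $L_k\le N$, with $k_*=0$ if there is none. Then $k_*\le K$. For $0\le i<h\le k_*$ we have $N/L_{h-i}\ge N/L_h+2^i-1$, whence

$$\sum_{l=1}^h\delta_l^{1/2}\le C\delta_h^{1/2}\le CC_0^{1/2}. \tag{6}$$

Define

$$t_h=\|(\pi_h-\pi_{h-1})\beta\|_\Gamma^2,\qquad R_k=\|\beta-\pi_k\beta\|_\Gamma^2+\frac{\sigma^2D_k}N,\qquad H_k=\sum_{h=1}^k\delta_h^{1/2}t_h.$$

Since $R_{l-1}\le R_k+\sum_{h=l}^kt_h$ for $l\le k$, inequality (6) gives

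$$\sum_{l=1}^k\delta_l^{1/2}R_{l-1}\le C(R_k+H_k),\qquad k\le k_*. \tag{7}$$

*Step 1: risk of the candidates.* For $z=(z_i)_{i\in I_{m(k)}}$, let $\mathcal L_kz$ be the minimizer of $\sum_i(z_i-\langle f,X_i\rangle)^2$ over $f\in V_k$. The space $V_k$ and the range of $Q_k$ are orthogonal both for $\|\cdot\|_*$ and for $\|\cdot\|_{(m(k))}$. Hence (3) reads

$$\hat\beta_k=Q_k\hat\beta_{k-1}+\mathcal L_k(Y_i)_i, \tag{8}$$

and $\mathcal L_k(\langle f,X_i\rangle)_i=f-Q_kf$ for $f\in S_k$. Set $\eta_0=0$ and

$$\eta_k=\mathcal L_kz,\qquad z_i=\langle\beta-\pi_k\beta,X_i\rangle+\varepsilon_i.$$

The vector $(\langle\eta_k,X_i\rangle)_i$ is the orthogonal projection of $z$ on a space of dimension at most $D_k$, which does not depend on the noise. As $\eta_k\in V_k$,

$$\mathbf E\|\eta_k\|_*^2\le8\,\mathbf E\|\eta_k\|_{(m(k))}^2\le8R_k.$$

By (8), $\hat\beta_k-\pi_k\beta=\eta_k+r_k$, where $r_0=0$ and

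$$r_k=Q_k(r_{k-1}+g_k),\qquad g_k=\eta_{k-1}-(\pi_k-\pi_{k-1})\beta.$$

The $Q_l$ are contractions, so $\|r_k\|_*\le\sum_{l\le k}\|Q_lg_l\|_*$. The vector $g_l$ depends only on $I_{m(l-1)}$, while $Q_l$ depends only on $I_{m(l)}$. They are therefore independent, which is the reason for alternating the subsamples. Moreover $\mathbf E\|g_l\|_*^2\le8R_{l-1}+2t_l\le10R_{l-1}$. Lemma 1 and the inequalities of Minkowski and Cauchy-Schwarz yield

$$\mathbf E\|r_k\|_*^2\le10\Big(\sum_{l=1}^k\delta_l^{1/2}\Big)\Big(\sum_{l=1}^k\delta_l^{1/2}R_{l-1}\Big).$$

With (6) and (7), we obtain $\mathbf E\|\hat\beta_k-\beta\|_\Gamma^2\le C(R_k+H_k)$ for $k\le k_*$. Lemma 2 then bounds $\mathbf E\Delta_k$ by $C\sum_{l<k}\delta_{l+1}(R_l+R_k+H_k)$. Using (6) and (7) once more,

$$\mathbf E\|\hat\beta_k-\beta\|_\Gamma^2+\mathbf E\Delta_k\le C(R_k+H_k),\qquad0\le k\le k_*. \tag{9}$$

*Step 2: selection.* Put $a_l=\|\hat\beta_l-\beta\|_{(4)}$ and $\bar\sigma^2=N^{-1}\sum_{i\in I_4}\varepsilon_i^2$. Then

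$$\gamma_{(4)}(\hat\beta_l)=\bar\sigma^2+a_l^2+\frac{2a_lW_l}{\sqrt N},\qquad W_l=\frac1{a_l\sqrt N}\sum_{i\in I_4}\varepsilon_i\langle\beta-\hat\beta_l,X_i\rangle,$$

with $W_l=0$ if $a_l=0$. This contrast is at least $\bar\sigma^2+a_l^2/2-2W_l^2/N$, and also at least $\bar\sigma^2-W_l^2/N$. Since $D_l\le N$,

$$\operatorname{crit}(l)-\bar\sigma^2\ge\frac{a_l^2}2+\Delta_l-\frac{(3W_l^2-D_l\bar\sigma^2)_+}N.$$

The last term is controlled by the following lemma, also proved in Appendix A.

**Lemma 3.** *We have $\sum_{l=0}^K\mathbf E(3W_l^2-D_l\bar\sigma^2)_+\le C\sigma^2$, with $C$ depending only on $p$ and $\tau_p/\sigma^p$.*

Fix $k\le k_*$. As $I_4$ is independent of $\hat\beta_k$, we have $\mathbf Ea_k^2=\mathbf E\|\hat\beta_k-\beta\|_\Gamma^2$ and

$$\mathbf E[\operatorname{crit}(k)-\bar\sigma^2]\le2\,\mathbf Ea_k^2+\sigma^2D_k/N+\mathbf E\Delta_k.$$

From $\operatorname{crit}(\hat k)\le\operatorname{crit}(k)$, Lemma 3 and (9), we deduce that $\mathbf E[a_{\hat k}^2+\Delta_{\hat k}]\le C(R_k+H_k+\sigma^2/N)$. Whichever of $k$ and $\hat k$ is the larger, the definition of $\Delta$ gives

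$$\|\hat\beta_{\hat k}-\hat\beta_k\|_*^2\le720(a_k^2+a_{\hat k}^2)+\Delta_k+\Delta_{\hat k}.$$

Therefore

$$\mathbf E\|\tilde\beta-\beta\|_\Gamma^2\le C(R_k+H_k+\sigma^2/N),\qquad0\le k\le k_*. \tag{10}$$

*Step 3: arbitrary dimensions.* Given $D\ge1$, let $k'$ be the first integer such that $D_{k'}\ge D$, and take $k=\min(k',k_*)$. Then $D_k\le2D$. Every index $j$ contributing to $\|\beta-\pi_k\beta\|_\Gamma^2$ falls in one of three cases:

- $j>D$;
- $j\le D_k$ and $j\notin J$, so that $\lambda_j<2/n^2$;
- $j>D_{k_*}$, so that $\bar\ell(j)\ge L_{k_*+1}>N\ge n/8$ and $e^{-cn/\bar\ell(j)}\ge e^{-8c}$.

For $D_{h-1}<j\le D_h$ we have $\bar\ell(j)\ge L_h$. Hence $H_k\le C\sum_j\theta_j^2e^{-cn/\bar\ell(j)}$ if $c\le c_0/16$. Thus (10) gives the first line of (5).

*Step 4: the event $G^c$.* We now remove the conditioning. The variables $\xi_j^2$ have mean one and are bounded in $\mathbf L^{q_0/2}$. By the von Bahr-Esseen inequality, a block average of $\xi_j^2$ lies in $[1/2,2]$ with probability at least $3/4$ once $b\ge b_0(q_0,M_{q_0})$. Hoeffding's inequality and a union bound give $\mathbf P(G^c)\le C'ne^{-b/8}$, the values $b<b_0$ being absorbed in $C'$.

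Identity (8) holds on $G^c$ as well, and its two terms are orthogonal. Hence

$$\max_k\|\hat\beta_k\|_*^2\le\frac{8K}N\sum_{i\in I_2\cup I_3}Y_i^2.$$

This bound is independent of $G$ and has mean $16K(\sigma^2+\|\beta\|_\Gamma^2)$. Since $\|f\|_\Gamma^2\le\rho(\Gamma)n^2\|f\|_*^2$ on $S_K$, the quantity $\mathbf E[\|\tilde\beta-\beta\|_\Gamma^2\mathbf 1_{G^c}]$ is bounded by the second line of (5). □

### 4.2 Optimality of the remainder

Up to numerical constants, the weight $\exp(-cn/\ell(256j))$ cannot be reduced, whatever the profile and even if the law of $X$ is known. Rare events are a familiar source of lower bounds in regression (see Mourtada *et al.*, 2022). Here the rare event is spread over many scores, so that it hardly affects their moments.

**Theorem 2.** *Fix $\Gamma$ as in Section 2.1, a profile $M$ and a power of two $d\ge2$. There is a design with covariance $\Gamma$, satisfying $(\mathcal H_M)$, and a slope $\beta^*\in\operatorname{span}\{\varphi_d,\dots,\varphi_{2d-1}\}$ with $\|\beta^*\|_\Gamma=1$ and $\mathbf E\langle\beta^*,X\rangle^4=\ell(d/2)$, such that for every noise law, every $n$, every $A>0$ and every estimator $\hat\beta$,*

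$$\max_{\beta=\pm A\beta^*}\mathbf E\|\hat\beta-\beta\|_\Gamma^2\ge A^2\exp\Big(-\frac{2n}{\ell(d/2)}\Big).$$

*Proof.* Let $h_1,\dots,h_d\in\{-1,1\}^d$ be the orthogonal rows of a Hadamard matrix. Put $\omega_1=1/\ell(d/2)\le1/d$, and $\omega_m=(1-\omega_1)/(d-1)\ge1/d$ for $m\ge2$. Let $(\xi_d,\dots,\xi_{2d-1})$ take each of the values $\pm h_m/\sqrt{d\omega_m}$ with probability $\omega_m/2$. Let the other scores be independent symmetric signs. The scores are centred and orthonormal, and for $d\le j<2d$,

$$\mathbf E|\xi_j|^q\le1+\omega_1^{1-q/2}d^{-q/2}\le1+(M_q^2/2)^{q/2}\le M_q^q.$$

Define $\beta^*$ by $(\theta_d,\dots,\theta_{2d-1})=h_1/\sqrt d$. Then $\langle\beta^*,X\rangle$ equals $\pm\omega_1^{-1/2}$ with probability $\omega_1$ and vanishes otherwise.

With probability $(1-\omega_1)^n\ge e^{-2n\omega_1}$ it vanishes on the whole sample, and the slopes $\pm A\beta^*$ produce the same data. We conclude with $\|\hat\beta-A\beta^*\|_\Gamma^2+\|\hat\beta+A\beta^*\|_\Gamma^2\ge2A^2$. □

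**Corollary 1.** *(i) Assume $(\mathcal H_{\rm Mom})$ and $\tau_p<\infty$ for some $p>2$. There is $c_1=c_1(\kappa_1,\kappa_2)>0$ such that $\tilde\beta$ satisfies (2), without the fourth moment term, whenever $D_{\max}\le c_1n/\ln^2n$ and $\min_{j\le D_{\max}}\lambda_j\ge2/n^2$.*

*(ii) Fix any $\Gamma$ and any noise law, and let $D_{\max}\ge64n/\ln^2n$. No estimator satisfies (2), with $C$ independent of $n$, for all slopes and all designs with covariance $\Gamma$ which verify $(\mathcal H_{\rm Mom})$ with $\kappa_1=8$, $\kappa_2=2$.*

*Proof.* (i) By (4), $e^{-cn/\ell(256j)}\le1/n$ for $j\le D_{\max}$ if $c_1$ is small. The indices $j>D_{\max}$ belong to the bias of every model in (2).

(ii) The profile is $M_{2r}^{2r}=2^rr!$ for integers $r\ge2$, and $M_q=\infty$ otherwise. Since $(\ln d)^{r-1}\le(r-1)!\,d$,

$$\ell(d/2)=d\inf_{r\ge2}(r!\,d)^{1/(r-1)}\ge d\ln d.$$

Take a power of two $d$ in $[16n/\ln^2n,\,32n/\ln^2n]$. For large $n$, this bound and (4) give $8n/\ln n\le\ell(d/2)\le n$. Theorem 2 and inequality (2) with $D=2d-1$ would imply

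$$A^2n^{-1/4}\le C\,\frac{2\sigma^2d+1+A^2+A^2\sqrt n}n.$$

Letting $A\to\infty$ gives $C\ge n^{1/4}/2$. □

*Remark 2.* Theorem 1 goes beyond the range in which the Gram matrix is invertible. Take $d$ as in the last proof. In the Hadamard design, give probability $2/(d\ln d)$ to each of $\lfloor\sqrt d\rfloor$ rows, and share the rest equally. Then

$$\mathbf E\xi_j^{2r}\le1+d^{-1/2}(\ln\sqrt d)^{r-1}\le1+(r-1)!,$$

so $(\mathcal H_{\rm Mom})$ holds. For large $n$, each of these rows is absent from the sample with probability at least $d^{-1/3}$, and the absences are negatively correlated. By Chebyshev's inequality, all Gram matrices of dimension at least $2d-1$ are singular with probability tending to one. Yet the weights in (5) tend to zero for all $j=o(n/\ln n)$.

### 4.3 Convergence rates over Sobolev ellipsoids

For $s\ge0$ and $R>0$, let

$$\mathcal W(s,R)=\Big\{\beta:\sum_jj^{2s}\langle\beta,\varphi_j\rangle^2\le R^2\Big\}.$$

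Fix $q>2$ and $M_q\in[\sqrt2,\infty)$. Let $\mathcal R_n(\hat\beta)$ be the supremum of the risk of $\hat\beta$ over $\beta\in\mathcal W(s,R)$ and over all designs with covariance $\Gamma$ such that $\sup_j\mathbf E|\xi_j|^q\le M_q^q$.

**Theorem 3.** *Assume that $\tau_p<\infty$ for some $p>2$. The constants below do not depend on $n$.*

**Polynomial case.** *If $\lambda_j\asymp j^{-2a}$ with $a>1/2$, and $\alpha=a+s$, then*

$$\mathcal R_n(\tilde\beta)\le C\big(n^{-2\alpha/(2\alpha+1)}+n^{-2\alpha(1-2/q)}\big).$$

*For Gaussian noise, $\inf_{\hat\beta}\mathcal R_n(\hat\beta)$ is bounded below by a positive multiple of the same quantity. If the supremum is restricted to strictly stationary designs, the second term can be dropped from the upper bound.*

**Exponential case.** *If $\lambda_j=O(\exp(-j^{2a}))$ with $a>0$, then $\mathcal R_n(\tilde\beta)\le Cn^{-1}(\ln n)^{1/(2a)}$.*

*Remark 3.* In the polynomial case with Gaussian noise, the classical rate of Cardot and Johannes (2010) is attainable if and only if $q\ge2+1/\alpha$. Four marginal moments thus suffice for every $\alpha>1/2$, and no smaller order does. The estimator $\tilde\beta$ adapts to $a$, $s$ and $q$ with no logarithmic loss.

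*Proof.* In the polynomial case, $\sum_jj^{2\alpha}\theta_j^2\le C$. The choice $D\asymp n^{1/(2\alpha+1)}$ bounds the infimum in (5) by $Cn^{-2\alpha/(2\alpha+1)}$. The next term is at most

$$C\sup_{j\ge1}j^{-2\alpha}\exp\big(-c'nj^{-q/(q-2)}\big)\le Cn^{-2\alpha(1-2/q)}.$$

Under strict stationarity it is $O((\ln n/n)^{2\alpha})$, which is negligible. The other terms are $O(n^{-2})$.

In the exponential case take $D=\lceil(\ln n)^{1/(2a)}\rceil$. Both the bias and the weights of the indices $j\le D$ are then $O(1/n)$.

For the lower bound, apply Theorem 2 to the profile in which only $M_q$ is finite, with $n^{1-2/q}\le d<2n^{1-2/q}$. Then $\ell(d/2)\ge n$, and $\pm A\beta^*\in\mathcal W(s,R)$ for $A=c'd^{-\alpha}$ with $c'$ small. This gives the term $n^{-2\alpha(1-2/q)}$.

The other term is classical. Take independent symmetric signs as scores, $\theta_j=\pm c'/\sqrt n$ for $j\le D=\lfloor n^{1/(2\alpha+1)}\rfloor$, and $\theta_j=0$ otherwise. These slopes lie in $\mathcal W(s,R)$ for small $c'$. Changing one sign gives a Kullback-Leibler divergence $2c'^2/\sigma^2$, so Assouad's lemma (Tsybakov, 2009, Theorem 2.12) yields a lower bound of order $D/n$. □

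## A Technical lemmas and proofs

Throughout, we condition on $I_1$ and suppose that $G$ holds. A prime denotes transposition.

We use the following Bernstein inequality (Minsker, 2017, Theorem 3.1, in the form (3.9) reached in its proof). Let $B_i$ be independent centred symmetric matrices with $\|B_i\|\le U$. Put $V=\sum_i\mathbf EB_i^2$ and let $\nu\ge\|V\|$. If $t^2\ge\nu+Ut/3$, then

$$\mathbf P\Big(\Big\|\sum_iB_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}V}\nu\exp\Big(-\frac{t^2/2}{\nu+Ut/3}\Big). \tag{11}$$

By symmetric dilation, (11) holds with prefactor $28$ for independent centred vectors such that $|B_i|\le U$ and $\sum_i\mathbf E|B_i|^2\le\nu$. The condition on $t$ can then be omitted, since the bound exceeds one when it fails.

For a given level $k$, write $Z=\sum_{j\le D_k}\xi_j^2$ and $\xi=(\xi_j)_{j\in J,\,j\le D_k}$. Thus $\mathbf E\xi\xi'=I$ and $|\xi|^2\le Z$. The copies attached to the $i$-th observation are $Z_i$ and $\xi^{(i)}$.

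**Lemma 4.** *There is $L\le2L_k$ such that*

$$\mathbf E[\xi\xi'\mathbf 1_{Z>L}]\preceq I/128. \tag{12}$$

*In case (i) of Theorem 1, we have in addition $\mathbf EZ^r\le128^{-r}L^{r-1}$ for some $r>1$. In case (ii), we can take $L=\kappa D_k/64$.*

*Proof.* In case (i), $L_k=\ell(128\cdot2^k)$. Choose $q$ such that $L=(128M_q^22^k)^{q/(q-2)}\le2L_k$, and let $r=q/2$. Minkowski's inequality gives $\mathbf EZ^r\le(M_q^22^k)^r=128^{-r}L^{r-1}$. Hence $\mathbf E[Z\mathbf 1_{Z>L}]\le1/128$, which implies (12).

In case (ii), a shift of $X$ by $t$ rotates each pair $(\xi_{2j},\xi_{2j+1})$ by the angle $2\pi jt$. It leaves $Z$ unchanged because $D_k$ is odd. The symmetric matrix $(\mathbf E[\xi_j\xi_l\mathbf 1_{Z>L}])_{j,l\le D_k}$ commutes with all these rotations, so it is diagonal. By the inequalities of Hölder and Markov, its entries are at most $M_{q_0}^2(D_k/L)^{1-2/q_0}=1/128$. □

The next lemma bounds the norm of an expectation rather than the expectation of a norm, which is why no dimension factor appears. The estimate of matrix words in its proof is of the kind used by Haagerup and Thorbjørnsen (1999) and Buchholz (2001).

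**Lemma 5.** *Let $B_0$ be a deterministic symmetric matrix. Let $B_1,\dots,B_N$ be independent centred symmetric matrices with $\|B_i\|\le1$ and $\|\mathbf EB_i^2\|\le w$. Then*

$$\Big\|\mathbf E\exp\Big(\sum_{i=0}^NB_i\Big)\Big\|\le\exp\big(\lambda_{\max}(B_0)+Nw\big).$$

*Proof.* After adding a multiple of the identity, we may suppose that $\|B_0\|=\lambda_{\max}(B_0)$. Consider a product $P$, in any order, in which $B_i$ occurs $m_i$ times. If $m_i=1$ for some $i\ge1$, then $\mathbf EP=0$. Otherwise we claim that

$$\|\mathbf EP\|\le\|B_0\|^{m_0}\,w^{\#\{i\ge1:\ m_i\ge2\}}.$$

Apply the factors of $P$ to a fixed unit vector $u$, from right to left. Just after the last use of $B_i$, $i\ge1$, take the expectation $\mathbf E_i$ over that matrix. The final vector is $(\mathbf EP)u$. We follow the $\mathbf L^2$ norm of the current vector $y$.

- At the first use of $B_i$, the vector $y$ is independent of $B_i$, so $\mathbf E|B_iy|^2\le w\,\mathbf E|y|^2$.
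- An intermediate use does not increase the norm.
- At the last use, $|\mathbf E_i[B_iy]|=\sup_{|z|=1}\mathbf E_i[(B_iz)'y]\le(w\,\mathbf E_i|y|^2)^{1/2}$.

Each use of $B_0$ contributes at most $\|B_0\|$, which proves the claim. There are $(\sum_im_i)!/\prod_im_i!$ products with given multiplicities. Expanding the exponential, we obtain the bound

$$e^{\|B_0\|}\Big(1+w\sum_{m\ge2}\frac1{m!}\Big)^N\le e^{\|B_0\|+Nw}.\qquad\square$$

*Proof of Lemma 1.* Take $L$ from Lemma 4 and put $x=N/L\ge N/(2L_k)$. In the basis $(\varphi_j/\hat\lambda_j^{1/2})$, the matrix of $\Psi_k$ is $\Lambda\hat\Sigma\Lambda$, where

$$\hat\Sigma=\frac1N\sum_{i\in I_{m(k)}}\xi^{(i)}\xi^{(i)\prime},\qquad\Lambda^2=\operatorname{diag}(\lambda_j/\hat\lambda_j),\qquad I/2\preceq\Lambda^2\preceq2I.$$

Since $\mathbf E\|Q_kf\|_*^2=\langle(\mathbf EQ_k)f,f\rangle_*$, we have to bound $\|\mathbf EQ_k\|$. Let $\tilde\Sigma$ be obtained from $\hat\Sigma$ by deleting the terms with $Z_i>L$, and let

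$$\Omega=\{\|\tilde\Sigma-\mathbf E\tilde\Sigma\|>1/2\}.$$

Outside $\Omega$, (12) gives $\hat\Sigma\succeq\tilde\Sigma\succeq I/4$, so that $Q_k=0$. Thus $\|\mathbf EQ_k\|\le\mathbf P(\Omega)$.

*Case (i), $x\ge512r$.* For integers $s\ge0$, put

$$U_s=4^{-s}L,\qquad A_i^{(s)}=\xi^{(i)}\xi^{(i)\prime}\mathbf 1_{U_s/4<Z_i\le U_s}.$$

Apply (11) to $B_i=A_i^{(s)}-\mathbf EA_i^{(s)}$, with $U=U_s$, $\nu=NU_s$ and $t=2^{-s/2}N/8$. We have $V\preceq NU_s\,\mathbf EA_i^{(s)}\preceq\nu I$, and by Lemma 4,

$$\frac{\operatorname{tr}V}\nu\le\mathbf E[Z\mathbf 1_{Z>U_s/4}]\le128^{-r}4^{(s+1)(r-1)}\le4^{sr}\le e^{2^sr}.$$

Moreover $t^2/(\nu+Ut/3)\ge2^sx/128\ge1$. Since $\sum_s2^{-s/2}/8<1/2$,

$$\mathbf P(\Omega)\le14\sum_{s\ge0}\exp\big(2^s(r-x/256)\big)\le28e^{-x/512}.$$

*Case (i), $x<512r$.* Let $\tilde Q$ be the spectral projector of $\tilde\Psi=\Lambda\tilde\Sigma\Lambda$ for the eigenvalues smaller than $1/8$. Then

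$$\mathbf P(Q_k\ne\tilde Q)\le N\,\mathbf P(Z>L)\le128^{-r}x\le xe^{-x/512}.$$

Write $\tilde\Psi=N^{-1}\sum_iA_i$ with $A_i=\Lambda\xi^{(i)}\xi^{(i)\prime}\Lambda\mathbf 1_{Z_i\le L}$. These matrices satisfy

$$0\preceq A_i\preceq2LI,\qquad\tfrac38I\preceq\mathbf EA_i\preceq2I,\qquad\mathbf EA_i^2\preceq4LI.$$

Let $t=x/32$, $B_0=-t\,\mathbf E\tilde\Psi$ and $B_i=-t(A_i-\mathbf EA_i)/N$. Then $\|B_i\|\le1/16$, and Lemma 5 applies with $Nw=4t^2/x=x/256$. As $\tilde Q\preceq e^{t/8}e^{-t\tilde\Psi}$,

$$\|\mathbf E\tilde Q\|\le\exp\Big(\frac t8-\frac{3t}8+\frac x{256}\Big)=e^{-x/256}.$$

Hence $\|\mathbf EQ_k\|\le e^{-x/256}+xe^{-x/512}\le Ce^{-x/1024}$.

*Case (ii).* Inequality (11) with $U=L$, $\nu=NL$ and $t=N/2$ gives $\mathbf P(\Omega)\le14D_ke^{-x/16}$ for $x\ge8$. This bound is trivial for $x<8$. Now $\min(1,u)\le u^{1/\ln(eD_k)}$ for $u>0$, and $16L\ln(eD_k)\le L_k$. Therefore $\mathbf P(\Omega)\le14e\cdot e^{-N/L_k}$. □

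A union bound over the candidates would add a factor $k$ in Lemma 2. We avoid it by controlling a whole cone at once. Call $y\in S_K$ *visible* if $\|y\|_\Gamma^2\le180\|y\|_{(4)}^2$.

**Lemma 6.** *Fix $1\le h\le K$, $f\in S_K$ and $v\in S_h$ with $\|v\|_\Gamma=1$. With probability at least $1-\delta_h$, every $y\in S_h+\mathbf Rf$ such that $\langle v,y\rangle_\Gamma\ge\|y\|_\Gamma/3$ is visible.*

*Proof.* Take $\xi$, $Z$ and $L$ at level $h$. Complete $(\varphi_j/\sqrt{\lambda_j})_{j\in J,\,j\le D_h}$ into a $\Gamma$-orthonormal basis of $S_h+\mathbf Rf$, and identify functions with their coordinates. Then $\langle y,X\rangle=y'\chi$, where $\chi=(\xi,\zeta)$ has identity covariance. If $f\in S_h$, the coordinate $\zeta$ and the condition on it below are omitted. Define

$$F=\{Z\le L,\ \zeta^2\le128L\},\qquad T=\mathbf 1_F\,(v'\chi)\,\chi,$$

and let $\bar T$ be the average of $T$ over $I_4$. Since $v\in S_h$, we have $(v'\chi)^2\le Z$. By (12),

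$$\mathbf E[(v'\chi)^2\mathbf 1_{F^c}]\le\frac1{128}+L\,\mathbf P(\zeta^2>128L)\le\frac1{64}.$$

The Cauchy-Schwarz inequality then gives $|\mathbf ET-v|\le1/8$. Also $|T|\le12L$ and $\mathbf E|T|^2\le129L$. The vector form of (11), with $t=N/8$, shows that $|\bar T-v|\le1/4$ outside an event of probability at most $28\exp(-N/(16640L))\le\delta_h$.

When $|\bar T-v|\le1/4$, every $y$ in the cone satisfies

$$\frac{\|y\|_\Gamma}{12}\le\bar T'y\le(\bar T'v)^{1/2}\|y\|_{(4)}\le\sqrt{5/4}\,\|y\|_{(4)},$$

where the middle step is the Cauchy-Schwarz inequality on $I_4$. So $y$ is visible. □

*Proof of Lemma 2.* Condition on $I_2$ and $I_3$. Put

$$f=\hat\beta_k,\qquad y_l=f-\hat\beta_l,\qquad u_l=\|f-\pi_lf\|_\Gamma^2.$$

The sequence $(u_l)$ is nonincreasing, $u_k=0$, and $\|y_l\|_\Gamma^2=\|\pi_ly_l\|_\Gamma^2+u_l$. Since $\|\cdot\|_*^2\le2\|\cdot\|_\Gamma^2$,

$$\Delta_k\le2\max_{l<k}\|y_l\|_\Gamma^2\,\mathbf 1\{y_l\text{ is not visible}\}. \tag{13}$$

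Consider first an index such that $y_l\ne0$ and $u_l\le\|y_l\|_\Gamma^2/2$. Then $l\ge1$, and Lemma 6 applies with $h=l$ and $v$ proportional to $\pi_ly_l$. These indices contribute at most $\sum_{l<k}\delta_{l+1}\|y_l\|_\Gamma^2$ to the expected maximum, because $\delta_l\le\delta_{l+1}$.

Split the remaining indices with $y_l\ne0$ into the groups

$$\mathcal G_s=\{l<k:\ u_l>\|y_l\|_\Gamma^2/2,\ \ 2^s<u_l\le2^{s+1}\},\qquad s\in\mathbf Z.$$

For a nonempty group, let

$$l_s=\max\mathcal G_s,\qquad h_s=\min\{h:u_h\le2^{s-1}\},\qquad v_s=(\pi_{h_s}-\pi_{l_s})f.$$

Then $l_s<h_s\le k$, and every $l\in\mathcal G_s$ satisfies

$$\langle v_s,y_l\rangle_\Gamma=\|v_s\|_\Gamma^2=u_{l_s}-u_{h_s}>2^{s-1},\qquad\|y_l\|_\Gamma^2<2^{s+2}.$$

As $8^{-1/2}>1/3$, the whole group lies in the cone of Lemma 6 with $h=h_s$ and $v=v_s/\|v_s\|_\Gamma$. Its contribution is thus at most $2^{s+2}\delta_{h_s}$. Finally, $h_s=h$ implies $2^{s-1}<u_{h-1}$, so that

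$$\sum_{s:\,h_s=h}2^{s+2}\le16u_{h-1}\le16\|y_{h-1}\|_\Gamma^2.$$

The expected maximum in (13) is therefore at most $17\sum_{l<k}\delta_{l+1}\|y_l\|_\Gamma^2$. □

*Proof of Lemma 3.* Given all variables except the noise in $I_4$, $W_l$ is a linear combination of the $\varepsilon_i$ whose squared coefficients sum to at most one. The inequalities of Marcinkiewicz-Zygmund and Minkowski give $\mathbf E|W_l|^p\le C_p\tau_p$. The term $l=0$ is at most $3\sigma^2$. For $l\ge1$,

$$\mathbf E\big[(3W_l^2-D_l\bar\sigma^2)_+\mathbf 1_{\bar\sigma^2\ge\sigma^2/2}\big]\le3\,\mathbf E\big[W_l^2\mathbf 1_{6W_l^2>D_l\sigma^2}\big]\le C\sigma^2D_l^{1-p/2},$$

which is summable over $l$.

Choose $u$, depending only on $p$ and $\tau_p/\sigma^p$, such that $\mathbf E\min(\varepsilon^2/\sigma^2,u)\ge3/4$. Hoeffding's inequality gives $\mathbf P(\bar\sigma^2<\sigma^2/2)\le e^{-N/(8u^2)}$. By Hölder's inequality, this event contributes at most $C(K+1)\sigma^2e^{-(1-2/p)N/(8u^2)}$ to the sum. This is bounded by a constant times $\sigma^2$, since $K\le\log_2N$. □
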